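\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\bsmat}{\left[\begin{smallmatrix}}
\newcommand{\esmat}{\end{smallmatrix}\right]}

\title{On Inverse Eigenvalue Problems of $*$-Palindromic Systems of Even Degree with a Prescribed Leading Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inverse eigenvalue problems for complex $*$-(anti)-palindromic matrix polynomials of even degree $2m$ whose nonsingular leading coefficient is prescribed. Suppose first that only eigenvalues are given. Then spectral symmetry and one determinant identity suffice if $m\ge2$, or if $m=1$ and $0$ is interior to the numerical range of the leading coefficient. If $m=1$ and $0$ lies outside this range, an explicit recursion counts the components of the solution set for almost all data, and solvability for the other data is characterized by taking limits.

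We then prescribe the inertia along the unit circle as well, assuming that the system and the cosquare of its leading coefficient have simple eigenvalues. Without any definiteness assumption, we prove that solvability is governed by linear inequalities in the arguments of these eigenvalues: the solvable data form a union of closed chambers of an explicit hyperplane arrangement. Every boundary facet comes from a jointly block diagonalizable system that satisfies an index condition of Horn's type. We do not list the solvable chambers in general.
\end{abstract}

\section{Introduction}

The subject of this paper is the $*$-palindromic eigenvalue problem $Q(\lambda)x=0$ of even degree, where
\begin{equation}\label{pal}
Q(\lambda)=\lambda^mH(\lambda),\qquad H(\lambda)=\sum_{k=-m}^mA_k\lambda^{-k},\qquad A_{-k}=A_k^*\in\mathbb C^{n\times n},
\end{equation}
and $A:=A_m$ is nonsingular. We call $H$ a {\em system of order $n$}. For $m=1$ we have $Q(\lambda)=\lambda^2A^*+\lambda A_0+A$. Multiplication by $i$ turns a $*$-anti-palindromic polynomial into a $*$-palindromic one, so our results cover both structures.

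The $2mn$ eigenvalues of a system are symmetric under $\lambda\mapsto1/\bar\lambda$ and satisfy
\begin{equation}\label{det}
\lambda_1\lambda_2\cdots\lambda_{2mn}=\det A/\overline{\det A}.
\end{equation}
A list of $2mn$ nonzero numbers with these two properties is called {\em admissible} for $A$. On the unit circle $H$ is Hermitian, and the number $h(t)$ of positive eigenvalues of $H(e^{it})$ is called the {\em inertia function}. Its jumps at simple unimodular eigenvalues give the sign characteristic.

Palindromic systems describe, among other things, waves in periodic structures \cite{MMMM}. There $A$ is the coupling between the most distant interacting cells, and unimodular eigenvalues correspond to propagating waves. It is natural to ask which spectra can be produced when this coupling is fixed.

The inverse eigenvalue problem (IEP) of palindromic systems has been studied with prescribed eigenvalues or elementary divisors \cite{AA,DDMP}, and with prescribed eigenpairs by Cai and Qian \cite{CQ}. The spectral decomposition used in \cite{CQ} is developed further in \cite{ZWM,ZY}. In these works the leading coefficient is an output of the construction. Extending a result for symmetric systems \cite{CX}, Cai and Qian also relate nonuniqueness of the system with given eigenpairs to joint block diagonalization of its coefficients. That relation is our starting point, because the same nonuniqueness is what prevents the eigenvalues from moving freely when $A$ is fixed.

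The closest earlier results with $A$ fixed concern quadratic systems that are definite on the whole circle. By spectral factorization this case amounts to finding the spectra of $X^{-1}A$ with $X$ positive definite, for which see \cite{HSt,BJ,FJ}. A model for the general question is Horn's problem on sums of Hermitian matrices, whose answer is a list of linear inequalities \cite{Horn,Kl,KT}; see \cite{MPW} for a recent treatment. Horn's inequalities are applied to hyperbolic matrix polynomials in \cite{GR}. The versions for indefinite inner products in \cite{Foth,Par} keep a positivity assumption that makes the sets of solutions compact. In our problem the solutions can form an unbounded set.

We first treat the IEP with prescribed leading coefficient (IEP-LC), in which only eigenvalues are given. Let $W(A)$ be the numerical range of $A$. Every admissible list is attained if $m\ge2$, or if $m=1$ and $0\in\operatorname{int}W(A)$ (Theorem~\ref{free}). If $m=1$ and $0\notin W(A)$, there are further obstructions, and we determine them by a recursion on $n$ (Theorem~\ref{count}). In even degree this leaves only the case $m=1$, $0\in\partial W(A)$.

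Our main result, Theorem~\ref{main}, concerns the signed problem (SIEP-LC), in which $h$ is prescribed too. We assume that the system and the cosquare $A^{-*}A$ have simple eigenvalues, but $m$, $h$ and $W(A)$ are arbitrary. Solvability can then change only across explicit hyperplanes, on which a sum of arguments of eigenvalues equals a sum of arguments of eigenvalues of the cosquare, modulo $2\pi$. The main difficulty is to exclude obstructions caused by solutions escaping to infinity. We do this by an estimate for solutions of least norm, with a constant that depends only on $m$ and $n$.

Section~\ref{pre} introduces the spectral data and proves three lemmas. Sections~\ref{iep} and~\ref{siep} deal with the IEP-LC and the SIEP-LC. Two examples are worked out in section~\ref{ex}, and section~\ref{con} concludes.

\section{Preliminaries}\label{pre}

For a matrix Laurent polynomial $X=\sum X_k\lambda^{-k}$, put $X^\sim(\lambda)=X(1/\bar\lambda)^*$ and $\|X\|^2=\sum\|X_k\|_F^2$. The associated real inner product is $\langle\cdot,\cdot\rangle$. We call $X$ {\em inner} if $X_k=0$ for $|k|\ge m$. Congruence always means $*$-congruence by a constant matrix.

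\subsection{Spectral data, walls and chambers}

Suppose that $A^{-*}A$ has distinct eigenvalues. By \cite{HS}, $A$ is congruent to a direct sum, unique up to order, of blocks
\begin{equation}\label{can}
[e^{i\phi}]\qquad\text{and}\qquad\begin{bmatrix}0&1\\ \eta&0\end{bmatrix},\quad|\eta|>1 .
\end{equation}
The cosquare of this canonical form is diagonal, with entries $e^{2i\phi}$ and $\eta,1/\bar\eta$. The numbers $\phi$, taken modulo $2\pi$, are the {\em phases} of $A$.

If $\Lambda=\{\lambda_j\}$ is admissible for $A$, then
\begin{equation}\label{f}
f(\lambda)=\overline{\det A}\;\lambda^{-mn}\prod_j(\lambda-\lambda_j)
\end{equation}
is real on the unit circle. A system with $A_m=A$ has spectrum $\Lambda$ exactly when $\det H=f$.

A {\em datum} of order $n$ is a triple $D=(\Lambda,h,[A])$ such that
\begin{enumerate}
\item $[A]$ is a congruence class of nonsingular matrices whose cosquares have distinct eigenvalues;
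\item $\Lambda$ is an admissible list of distinct numbers;
\item $h$ is a step function on the circle with values in $\{0,\dots,n\}$, which jumps by $\pm1$ at each unimodular point of $\Lambda$ and nowhere else, and $\sgn f=(-1)^{n-h}$ away from these points.
\end{enumerate}
Write $\lambda_j=e^{it_j}$, and write the eigenvalues of the cosquare as $e^{i\gamma_k}$. We give conjugate logarithms to reflected pairs, and take $\gamma_k=2\phi_k$ for phases. Nearby data are obtained by small changes of $t_j,\gamma_k$ that preserve the conjugation symmetry and the value of $\sum t_j-\sum\gamma_k$; the jumps of $h$ move with the $t_j$. Thus the data form a manifold $\mathscr D_n$ with affine charts. We measure lengths by $\sum|dt_j|+\sum|d\gamma_k|$, and call the connected components of $\mathscr D_n$ {\em cells}.

Let $\mathscr S_n$ be the open set of systems whose eigenvalues and cosquare eigenvalues are simple. Sending a system to its datum defines a smooth map $p:\mathscr S_n\to\mathscr D_n$. A datum is {\em solvable} if it lies in the image of $p$. By congruence, it then has a solution with any chosen $A$ in its class.

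A {\em splitting} $D=D'\oplus D''$ is an ordered pair of data, of orders $r$ and $n-r$ with $0<r<n$, such that
\[
\Lambda=\Lambda'\cup\Lambda'',\qquad h=h'+h'',\qquad[A]=[A'\oplus A''].
\]
The same division of eigenvalues, jumps and blocks splits a nearby datum if and only if
\begin{equation}\label{psi}
\psi=\sum_{\lambda_j\in\Lambda'}t_j-\sum_{\gamma_k\text{ of }A'}\gamma_k
\end{equation}
keeps its value. So the data that admit a splitting form a locally finite union of hyperplanes, called {\em walls}. The components of their complement are called {\em chambers}. Note that $\psi$ involves only the arguments $\re t_j$ and $\re\gamma_k$.

Let $\epsilon_j=\pm1$ be the jump of $h$ at a real $t_j$. The {\em index} of the splitting is
\begin{equation}\label{sigma}
\sigma(D',D'')=2\sum_{\lambda_j\in\Lambda',\,|\lambda_j|=1}\epsilon_jh''(t_j)+\sum_{\phi',\phi''}\sgn\sin(\phi''-\phi'),
\end{equation}
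where $\phi'$ and $\phi''$ run over the phases of $A'$ and $A''$. The jumps of $h'h''$ add up to zero, so $\sigma(D'',D')=-\sigma(D',D'')$.

\subsection{Spectral decomposition and joint block diagonalization}

For $H\in\mathscr S_n$ define the real vector space
\[
\mathcal E(H)=\{E\in\mathbb C^{n\times n}\mid HE=E^*H\}.
\]
For $E\in\mathcal E(H)$, every eigenpair of $H$ is an eigenpair of $E^*H$. So $\mathcal E(H)$ plays the role of the space $\mathbb S_{(X,T)}$ of parameter matrices in \cite{CQ}, and the next lemma is a version of \cite[Theorem 3.2]{CQ}. We call $H$ {\em irreducible} if $\mathcal E(H)=\mathbb RI$. A datum, or its cell, is {\em exceptional} if $A$ has no phases and $h\equiv n/2$.

\begin{Lemma}\label{jbd}
Let $H\in\mathscr S_n$ have $A$ in the canonical form \eqref{can}.
\begin{enumerate}
\item[(i)] Every $E\in\mathcal E(H)$ is diagonal. If $A_0$ has no zero entry, then $H$ is irreducible.
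\item[(ii)] If $H$ is reducible and $p(H)$ is not exceptional, then after a permutation $H=H'\oplus H''$ nontrivially. In particular, $p(H)$ lies on a wall.
\end{enumerate}
\end{Lemma}

\begin{proof}
From $AE=E^*A$ and $A^*E=E^*A^*$ we see that $E$ commutes with $A^{-*}A$. Hence $E=\diag(e_a)$, and $HE=E^*H$ reads $H_{ab}(e_b-\bar e_a)=0$. This gives (i).

For (ii), take $E\in\mathcal E(H)\setminus\mathbb RI$ and group the indices according to the set $\{e_a,\bar e_a\}$. Then $H$ is block diagonal with respect to these groups. If there is only one group, then the $e_a$ are nonreal and $H=\bsmat0&K\\K^\sim&0\esmat$ up to a permutation. In that case $A$ has zero diagonal and $H(e^{it})$ has signature zero, so $p(H)$ is exceptional.
\end{proof}

We shall measure the size of a system by the scale invariant function
\[
\Psi(H)=\log\|H\|-\tfrac1n\log|\det A|.
\]
Let $R_j=\Res_{t=t_j}H(e^{it})^{-1}$, a matrix of rank one. A real covector at $p(H)$ has the form $\xi=\sum c_j\,dt_j-\sum b_k\,d\gamma_k$, with conjugate coefficients for conjugate coordinates. Adding the same real number to all $c_j$ and $b_k$ does not change $\xi$.

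\begin{Lemma}\label{lag}
Let $H\in\mathscr S_n$ with $\|H\|=1$, and suppose that $\xi\circ dp=\kappa\,d\Psi$ at $H$, where $\kappa\in\{0,1\}$. Let $E$ act as $b_k$ on the $k$th eigenvector of $A^{-*}A$, and let $J$ be the part of $H^2$ with positive powers of $\lambda$. Then
\begin{align}
HE-E^*H&=i\kappa(HJ-JH),\label{lax}\\
\bigl(E-\tfrac{i\kappa}{2n}I-i\kappa J(\lambda_j)\bigr)R_j&=c_jR_j.\label{cj}
\end{align}
If $\kappa=1$, the constant term of $H^2$ is $I/n$.
\end{Lemma}

\begin{proof}
For a variation $Z=\sum_{|k|\le m}Z_k\lambda^{-k}$ with $Z^\sim=Z$, first order perturbation theory gives
\begin{gather*}
dt_j=-\tr R_jZ(\lambda_j),\qquad\sum_kb_k\,d\gamma_k=-i\tr E(A^{-1}Z_m-A^{-*}Z_{-m}),\\
d\Psi=\sum_k\tr A_{-k}Z_k-\tfrac1{2n}\tr(A^{-1}Z_m+A^{-*}Z_{-m}).
\end{gather*}
These expressions are complex linear in $Z$, so the assumed identity holds for arbitrary $Z_k$. With $M_k=\sum_jc_j\lambda_j^{-k}R_j$, it says that $M_k=-\kappa A_{-k}$ for $|k|<m$ and
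\[
M_m=-\kappa A_{-m}+\bigl(iE+\tfrac\kappa{2n}I\bigr)A^{-1},\qquad
M_{-m}=-\kappa A_m+\bigl(-iE+\tfrac\kappa{2n}I\bigr)A^{-*}.
\]
Consider
\[
\Theta(\lambda)=\sum_j\frac{ic_j\lambda_jR_j}{\lambda-\lambda_j}-i\kappa\sum_{k=0}^mA_{-k}\lambda^k.
\]
The first sum equals $-i\sum_{k\ge0}M_k\lambda^k$ near $0$ and $i\sum_{k\ge1}M_{-k}\lambda^{-k}$ near $\infty$. Therefore
\begin{align*}
\Theta&=\bigl(E-\tfrac{i\kappa}{2n}I\bigr)A^{-1}\lambda^m+O(\lambda^{m+1})&&(\lambda\to0),\\
\Theta&=-i\kappa H+\bigl(E+\tfrac{i\kappa}{2n}I\bigr)A^{-*}\lambda^{-m}+O(\lambda^{-m-1})&&(\lambda\to\infty).
\end{align*}
Since $R_jH(\lambda_j)=H(\lambda_j)R_j=0$, both $\Theta H$ and $H\Theta$ are polynomials, and
\[
\Theta H=E-\tfrac{i\kappa}{2n}I-i\kappa J,\qquad H\Theta=AEA^{-1}-\tfrac{i\kappa}{2n}I-i\kappa J.
\]
The cosquare $C$ satisfies $C^*=AC^{-1}A^{-1}$. Together with the symmetry of the $b_k$, this gives $AEA^{-1}=E^*$. Now \eqref{lax} is the identity $H(\Theta H)=(H\Theta)H$, and \eqref{cj} follows by taking residues in $\Theta=(\Theta H)H^{-1}$. Computing the constant term of $\Theta H$ from both expansions proves the last assertion.
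\end{proof}

For $\kappa=0$, the lemma shows that $E$ lies in $\mathcal E(H)$ and determines $\xi$. Consequently
\begin{equation}\label{corank}
\operatorname{corank}dp\le\dim\mathcal E(H)-1 .
\end{equation}
In particular, $p$ is a submersion at every irreducible system.

\subsection{The index of a splitting}

Let $H=H'\oplus H''\in\mathscr S_n$ have blocks of orders $r$ and $n-r$, with data $D'$ and $D''$. For an inner $r\times(n-r)$ Laurent polynomial $X$, put $H_X=\bsmat H'&X\\X^\sim&H''\esmat$.

\begin{Lemma}\label{hess}
We have $\psi(p(H_X))=\psi(p(H))+\mathcal B(X,X)+O(\|X\|^4)$, where $\mathcal B$ is a nondegenerate Hermitian form on a space of dimension $(2m-1)r(n-r)$. Its signature is $\sigma(D',D'')$.
\end{Lemma}

\begin{proof}
The coefficient $A$ does not depend on $X$, and
\[
\det H_X=\det H\cdot\det(I-H'^{-1}XH''^{-1}X^\sim).
\]
Integrating $t\,d\log\det H_X$ by parts around the points of $\Lambda'$ gives the expansion, with
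\[
\mathcal B(X,Y)=\sum_{\lambda_j\in\Lambda'}\Res_{t=t_j}\tr\bigl(H'^{-1}XH''^{-1}Y^\sim\bigr).
\]
We use this formula for all Laurent polynomials $X,Y$.

Define $\bar\jmath$ by $t_{\bar\jmath}=\bar t_j$, and put $\epsilon_j=1$ for nonreal $t_j$. The residues of $H'^{-1}$ can be written as $\epsilon_jx_jx_{\bar\jmath}^*$. With the row vectors $\rho_j(X)=x_{\bar\jmath}^*X(\lambda_j)$ we get
\[
\mathcal B(X,Y)=\sum_j\epsilon_j\,\rho_j(X)H''(\lambda_j)^{-1}\rho_{\bar\jmath}(Y)^*.
\]
Thus $\mathcal B$ is the pullback under $\rho=(\rho_j)$ of a nondegenerate Hermitian form on $\mathbb C^{2mr(n-r)}$. Nonreal pairs contribute nothing to the signature of that form. Since the jumps of $h'$ add up to zero, the signature equals the first term of \eqref{sigma}.

The map $\rho$ is injective on inner polynomials. Indeed, if $\rho(X)=0$, then $H'^{-1}X$ has no poles and vanishes at $\infty$.

If a rational function $u(\lambda)$ is finite at $0$ and $\infty$, the residues of $u(e^{it})$ over one period add up to $i(u(0)-u(\infty))$. Hence, for constant $Z$ and inner $Y$,
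\[
\mathcal B(ZH'',Y)=0,\qquad\mathcal B(ZH'',ZH'')=-2\im\tr(A'^{-1}ZA''Z^*).
\]
The last form is nondegenerate in $Z$. For $A'^{-1}ZA''=A'^{-*}ZA''^*$ is a Sylvester equation with only the zero solution, because the two cosquares have disjoint spectra. When $A',A''$ are canonical, this form is a direct sum over pairs of blocks. A pair containing a $2\times2$ block has an isotropic subspace of half its dimension and contributes $0$ to the signature. A pair of phases contributes $-\sgn\sin(\phi''-\phi')$.

By counting dimensions, the image under $\rho$ of the inner polynomials is the orthogonal complement of the nondegenerate subspace $\{\rho(ZH'')\}$. Subtracting the signatures proves the lemma.
\end{proof}

\section{Solving IEP-LC}\label{iep}

{\em\textbf{IEP-LC}: Given a nonsingular $A\in\mathbb C^{n\times n}$ and an admissible list $\Lambda$, find a system \eqref{pal} with $A_m=A$ and spectrum $\Lambda$.}

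\medskip
Here both $\Lambda$ and the cosquare may have multiple eigenvalues. Write
\[
H=\lambda^{-m}A+B+\lambda^mA^*,\qquad\det H=\sum_jf_j(B)\lambda^{-j},
\]
with $B=B^\sim$ inner. We have to prescribe $(f_0,\dots,f_{mn-1})\in\mathbb R\times\mathbb C^{mn-1}$.

A term of the determinant with $a$ factors from $A$ and $b$ factors from $A^*$ contributes only to $j\le(m-1)n+a-(2m-1)b$. So $f_j$ has degree at most $d_j$ in $B$, and its homogeneous part $F_j$ of degree $d_j$ is as follows.
\begin{itemize}
\item For $0\le j\le(m-1)n$, we have $d_j=n$, and $F_j$ is the coefficient of $\lambda^{-j}$ in $\det B$.
\item For $j=(m-1)n+k$ with $0\le k<n$, we have $d_j=n-k$, and $F_j$ is the coefficient of $z^k$ in $\det(B_{m-1}+zA)$.
\end{itemize}
We write $F=(F_0,\dots,F_{mn-1})$. If $N=A^{-1}B_{m-1}$ is nilpotent, then
\begin{equation}\label{adj}
\adj(B_{m-1}+zA)=\det A\sum_{k=0}^{n-1}z^{n-1-k}(-N)^kA^{-1}.
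\end{equation}

\subsection{Case $m\ge2$ or $0\in\operatorname{int}W(A)$}

We look for a zero of $F$ at which $dF$ is surjective, and then rescale. This device is known from pole placement by output feedback \cite{Wang}; see also \cite{Fr}. For $m=1$ the zero is supplied by the following lemma.

\begin{Lemma}\label{iso}
Let $A$ be nonsingular with $0\in\operatorname{int}W(A)$. Then there are a vector $x\ne0$ and an $n\times(n-1)$ matrix $U$ with range $x^\perp$ such that $U^*A^{-1}U$ is strictly upper triangular and $Ax\ne\eta A^*x$ whenever $|\eta|=1$.
\end{Lemma}

\begin{proof}
Call $x\neq0$ isotropic if $x^*Ax=0$. In this proof, eigenvectors are those of $A^{-*}A$. Note that $n\ge2$.

Take an isotropic $x_0$, and suppose that it is an eigenvector for a unimodular eigenvalue. After multiplying $A$ by a scalar, we have $A=G_1+iG_2$ with $G_1,G_2$ Hermitian, $G_1x_0=0$ and $G_2x_0\ne0$. As $G_1$ is indefinite, the vectors $y$ with $y^*G_1y=0$ and $G_1y\ne0$ span $\mathbb C^n$. Choose one with $y^*G_2x_0\ne0$. Then $y+sx_0$ is isotropic for all $s$ on some real line in $\mathbb C$. No eigenspace contains two of these vectors, since it would contain $x_0$ and $y$ and thus equal $\ker G_1$. So in every case there is an isotropic $x$ that is not an eigenvector for a unimodular eigenvalue. If $n=2$, take $U=Ax$.

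Let $n\ge3$. The map $x\mapsto x^*Ax$ is a submersion at this $x$, so the nearby isotropic vectors form a manifold of real dimension $2n-2$. An eigenspace for a nonunimodular eigenvalue is totally isotropic, so its real dimension is at most $n$. We may therefore assume that $Ax$ and $A^*x$ are linearly independent. They span the right and left kernels of the form $\beta(u,v)=u^*A^{-1}v$ on $x^\perp$.

It remains to show that a sesquilinear form $\beta$ on a space $V$ is strictly upper triangular in some basis if its right and left kernels are distinct lines. Let $u_1$ span the right kernel. Choose $u_2$ with $\beta(u_1,u_2)\ne0$, and add a multiple of $u_1$ to make $\beta(u_2,u_2)=0$. If $\dim V=2$, we are done. Otherwise we can choose $u_2$ outside the sum of the two kernels. Then $V'=\{v\mid\beta(v,u_2)=0\}$ is a complement of $\mathbb Cu_1$. The right kernel of $\beta|_{V'}$ is $\mathbb Cu_2$, and it differs from the left kernel. Now use induction on $\dim V$.
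\end{proof}

\begin{Theorem}\label{free}
Let $A$ be nonsingular, and suppose that $m\ge2$, or that $m=1$ and $0\in\operatorname{int}W(A)$. Then the IEP-LC is solvable for every admissible $\Lambda$. For any $h_0\in\{0,\dots,n-1\}$, there is a solution whose inertia function has values in $\{h_0,h_0+1\}$.
\end{Theorem}

\begin{proof}
It suffices to find $B$ such that $F(B)=0$, $dF$ is surjective at $B$, and $B(e^{it})$ has $h_0$ positive and $n-1-h_0$ negative eigenvalues for all $t$. To see this, let $\hat f_j$ be the target values. The equations
\[
\delta^{d_j}\bigl(f_j(B_\delta/\delta)-\hat f_j\bigr)=0,\qquad0\le j<mn,
\]
are polynomial in $(\delta,B_\delta)$ and reduce to $F(B_\delta)=0$ at $\delta=0$. By the implicit function theorem they have solutions $B_\delta\to B$. For small $\delta>0$, the inner part $B_\delta/\delta$ gives a system $H$ with spectrum $\Lambda$. Since $\delta H\to B$, its inertia is as claimed.

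{\em Case $m\ge2$.} By unitary congruence we may take $A$ upper triangular. Put $w=\lambda^{1-m}$ and $v_a=e_a-w^{-1}e_{a+1}$, where the $e_a$ are the unit vectors. Let
\[
B=\sum_{a=1}^{n-1}\pm v_av_a^\sim,
\]
with $h_0$ plus signs. This has the required inertia, and $\det B=0$. The coefficient $B_{m-1}$ is strictly upper triangular with nonzero superdiagonal entries, and so is $N=A^{-1}B_{m-1}$. Hence $F(B)=0$.

The kernel of $B$ is spanned by $(w^{-a})_a$, and the differential of $\det B$ is $Z\mapsto\pm\sum_{a,b}w^{a-b}Z_{ab}$. Consider the variations
\[
Z=\zeta\lambda^{-l}e_ae_1^\top+\bar\zeta\lambda^le_1e_a^\top,\qquad\zeta\in\mathbb C,\quad1\le a\le n.
\]
For $0\le l\le m-2$ they fix $B_{m-1}$ and change only $F_{l+(m-1)(a-1)}$ to first order. This controls all $F_j$ with $j<(m-1)n$. For $l=m-1$, formula \eqref{adj} shows that $\det(B_{m-1}+zA)$ changes by $\zeta$ times a polynomial whose lowest term has degree exactly $n-a$. This controls the remaining $F_j$, so $dF$ is surjective.

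{\em Case $m=1$.} Take $x,U$ from Lemma~\ref{iso} and put $B=U\Delta U^*$, with $\Delta$ real, diagonal and nonsingular. Since $U^*A^{-1}U\Delta$ is nilpotent, so is $N=A^{-1}B$. Thus $F(B)=0$. As $N$ has rank $n-1$, it has a single Jordan block.

Suppose that $\Delta>0$ and that $dF$ is not surjective. We have $dF_0\ne0$, because $\adj B\ne0$. So by \eqref{adj} there is a polynomial $q$ with $Nq(N)\ne0$ such that $\re\tr(q(N)A^{-1}Z)=0$ for all Hermitian $Z$. This means that $M=iq(N)A^{-1}$ is Hermitian. The matrix $MB=iNq(N)$ is nonzero and nilpotent. Hence the Hermitian matrix $B^{1/2}MB^{1/2}$ vanishes, and $M=xv^*+vx^*$ for some $v$ with $y:=Bv\ne0$.

Since $MA$ commutes with $N$, we have $BMA=AMB$, that is, $y(A^*x)^*=(Ax)y^*$. Therefore $Ax=\alpha y$ and $A^*x=\bar\alpha y$ for some $\alpha\neq0$. This contradicts the choice of $x$.

So $dF$ is surjective for $\Delta>0$. Surjectivity is the nonvanishing of a polynomial in $\Delta$, so it also holds for some $\Delta$ with exactly $h_0$ positive entries.
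\end{proof}

\subsection{Case $m=1$ and $0\notin W(A)$}

After a rotation of $\lambda$ we have $A+A^*>0$, and after a congruence
\begin{equation}\label{sec}
A=\diag(e^{i\phi_1},\dots,e^{i\phi_n}),\qquad|\phi_k|<\pi/2 .
\end{equation}
Data with such an $A$ are called {\em sectorial}. No restriction is placed on $h$.

\begin{Lemma}\label{bdd}
Let $m=1$. If $A$ stays in a compact set of matrices \eqref{sec} and the coefficients of $\det H$ stay bounded, then $A_0$ stays bounded.
\end{Lemma}

\begin{proof}
Otherwise $A_0/\|A_0\|$ has a limit point $B\ne0$ with $F(B)=0$, for a limiting $A$. Then $A^{-1}B$ is nonzero and nilpotent, so there are $x\ne0$ and $y$ with $Bx=0$ and $By=Ax$. This gives $x^*Ax=0$, which is impossible.
\end{proof}

For a sectorial datum $D$, let $\mathcal F(D)$ be the compact set of all $A_0$ that solve it. Let $\nu(D)$ be the number of connected components of $\mathcal F(D)$. Let $\phi_0$ be the mean of the phases. For $0<s\le1$, let $D(s)$ be the datum with the same $\Lambda$ and $h$, and with phases $\phi_0+s(\phi_k-\phi_0)$.

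\begin{Theorem}\label{count}
Let $m=1$.
\begin{enumerate}
\item[(a)] On the sectorial data off the walls, $\nu$ is locally constant. For $n=1$ it equals $1$.
\item[(b)] For $n\ge2$ and almost every sectorial datum $D$,
\begin{equation}\label{rec}
\nu(D)=\sum\sgn\Bigl(\sum_{k\in K}(\phi_k-\phi_0)\Bigr)\,\nu(D')\,\nu(D'').
\end{equation}
The sum is finite. It runs over all $s\in(0,1)$ and all splittings $D(s)=D'\oplus D''$ with $\sigma(D',D'')=-r(n-r)$, and $K$ indexes the $r$ phases of $D'$. The data $D'$ and $D''$ lie off the walls.
\item[(c)] For any $A$ in \eqref{sec} and any admissible $\Lambda$, the IEP-LC is solvable if and only if $(\Lambda,\phi)$ is a limit of the eigenvalues and phases of sectorial data that lie off the walls and have $\nu>0$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Near a system in $\mathscr S_n$ satisfying \eqref{sec}, every system is smoothly congruent to one of that form. So we may regard $p$ as a function of $(A_0,\phi)$ without changing the image of $dp$. This function is proper by Lemma~\ref{bdd}. Off the walls it is a submersion, by Lemma~\ref{jbd} and \eqref{corank}, and hence a locally trivial fibration. For $n=1$ the only solution is $H=f$. This proves (a).

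For (b), note that the following hold for almost every $D$:
\begin{itemize}
\item $D$ lies on no wall, and no $D(s)$ lies on two distinct wall hyperplanes;
\item $\Sigma_K:=\sum_{k\in K}(\phi_k-\phi_0)\ne0$ for every nonempty proper subset $K$;
\item no two eigenvalues have product $e^{2i\phi_0}$.
\end{itemize}
A system with $A=e^{i\phi_0}I$ is unitarily diagonalizable, so the last condition prevents it from having spectrum $\Lambda$. By Lemma~\ref{bdd}, $\nu(D(s))=0$ for small $s$.

Consider $\mathcal X=\{(s,A_0)\mid A_0\in\mathcal F(D(s))\}$. A reducible system in $\mathcal X$ has exactly two irreducible diagonal blocks, since three blocks would give two distinct hyperplanes. The elements of $\mathcal E(H)$ are real diagonal, so $\dim\mathcal E(H)=2$ there. The function $\psi\circ p$ is constant on nearby block diagonal systems and even in the off-diagonal block. By \eqref{corank}, the image of $dp$ is therefore exactly $\ker d\psi$. Since $d\psi(D(s))/ds=-2\Sigma_K\ne0$, the map $p$ is transverse to the path $D(s)$, and $\mathcal X$ is a manifold.

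The function $s$ on $\mathcal X$ is proper. Its critical set is the disjoint union of the manifolds $\mathcal F(D')\times\mathcal F(D'')$ over all splittings of the $D(s)$. By Lemma~\ref{hess}, its second order part in the normal directions is $-\mathcal B/(2\Sigma_K)$. So $s$ is a Morse--Bott function whose indices and coindices are even.

We now count components of its level sets, as in \cite{At}. Crossing a critical manifold whose index and coindex are both at least $2$ changes the level set only along submanifolds of codimension at least $2$. This preserves the number of components. The other critical manifolds are those with $\mathcal B$ definite, and we order their two blocks so that $\sigma=-r(n-r)$. They consist of local minima if $\Sigma_K>0$ and of local maxima if $\Sigma_K<0$. Each of their $\nu(D')\nu(D'')$ components then creates or removes one component of the level set, a bundle of connected spheres. This gives \eqref{rec}.

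In (c), sufficiency follows from Lemma~\ref{bdd}. For necessity, perturb a solution so that its eigenvalues and phases are distinct and $A_0$ has no zero entry. By Lemma~\ref{jbd}(i), $p$ is open there, so a further small perturbation moves the datum off the walls.
\end{proof}

\begin{Remark}{\rm
By (a), the data $D'$ and $D''$ may be perturbed before \eqref{rec} is applied to them. So \eqref{rec} computes $\nu$ off the walls in finitely many steps, using only the arguments of the eigenvalues, the phases and $h$. For $n\ge2$ some admissible lists are not attained. For instance, $\lambda=2i$ is never an eigenvalue, because the imaginary part of $H(2i)$ is $\frac34(A+A^*)>0$.
}\end{Remark}

\section{Solvability of SIEP-LC}\label{siep}

{\em\textbf{SIEP-LC}: Given a datum $D=(\Lambda,h,[A])$, find a system \eqref{pal} with $A_m=A$, spectrum $\Lambda$ and inertia function $h$.}

\medskip
Lemma~\ref{bdd} has no analogue in general: the solutions built in Theorem~\ref{free} form unbounded families. So a priori all solutions could escape to infinity as the datum crosses some unknown hypersurface. To exclude this we follow a solution of least norm. Minimizing a norm is an idea from \cite{KN}, and the next lemma plays the role of the conditions at infinity used for nonproper maps in \cite{Rab}. Put
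\[
C=9n(2m+1).
\]

\begin{Lemma}\label{gap}
Let $H\in\mathscr S_n$ be irreducible, and suppose that it minimizes $\Psi$ among the systems with the same datum. Then $|d\Psi(Z)|\le C\,|dp(Z)|$ for every variation $Z$ of $H$.
\end{Lemma}

\begin{proof}
Normalize $\|H\|=1$. Since $p$ is a submersion at $H$, we have $d\Psi=\xi\circ dp$ for some $\xi$, and Lemma~\ref{lag} applies with $\kappa=1$. Write $E=S+iT$ with $S,T$ Hermitian. Then \eqref{lax} becomes
\begin{equation}\label{ST}
-i(HS-SH)+(HT+TH)=V(H),\qquad V(H):=HJ-JH .
\end{equation}
We need two facts about this equation.

First, for all constant Hermitian $S_1,T_1$,
\[
\tr\bigl((HS_1-S_1H)(HT_1+T_1H)\bigr)=\tr\bigl(H^2(S_1T_1-T_1S_1)\bigr).
\]
The mean of the right side over the circle is zero, because the constant term of $H^2$ is scalar. Hence
\begin{equation}\label{orth}
\langle-i(HS_1-S_1H),\,HT_1+T_1H\rangle=0 .
\end{equation}

Second, the cubic map $V$ is Lipschitz on the unit ball, with constant $L=6(2m+1)$. To check this, let $\|\cdot\|_1$ be the sum of the Frobenius norms of the coefficients. Then $\|XY\|$ and $\|YX\|$ are at most $\|X\|_1\|Y\|$. On the unit ball we have $\|H\|_1\le\sqrt{2m+1}$, and therefore
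\[
\|J\|_1\le2m+1,\qquad\|J-\widetilde J\|\le2\sqrt{2m+1}\,\|H-\widetilde H\|.
\]
These bounds give the constant $L$.

{\em Gaps of $S$.} Suppose that two consecutive eigenvalues of $S$ differ by $g>L$. Let $P$ be the spectral projection onto the eigenvalues above this gap. Put $G=-i(HP-PH)$, and let $\widetilde H$ be the block diagonal part of $H$ with respect to $P$. Then $\|H-\widetilde H\|=\|G\|$. Since $V(\widetilde H)$ is block diagonal, it is orthogonal to $G$. Using an eigenbasis of $S$, and then \eqref{ST} and \eqref{orth}, we obtain
\[
g\|G\|^2\le\langle-i(HS-SH),G\rangle=\langle V(H)-V(\widetilde H),G\rangle\le L\|G\|^2 .
\]
So $G=0$ and $P\in\mathcal E(H)$, contrary to irreducibility. Therefore $\|S-s_0I\|_2\le(n-1)L/2$ for some real $s_0$.

{\em Gaps of $T$.} Let $\tau_a$ be the eigenvalues of $T$, and suppose that $\|T\|_2>nL$. Then the numbers $0,|\tau_1|,\dots,|\tau_n|$ have a gap $g>L$. In an orthonormal eigenbasis of $T$, let $P=\diag(\pi_a)$, where $\pi_a=\sgn\tau_a$ if $|\tau_a|$ is above the gap and $\pi_a=0$ otherwise. Then
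\[
(\tau_a+\tau_b)(\pi_a+\pi_b)\ge g(\pi_a+\pi_b)^2\qquad\text{for all }a,b.
\]
Put $G=HP+PH$, and let $\widetilde H$ keep the entries $H_{ab}$ with $\pi_a+\pi_b=0$. Then $\|H-\widetilde H\|\le\|G\|$. As $\widetilde H$ anticommutes with $P$, every coefficient of $\widetilde H^2$ commutes with $P$. So $V(\widetilde H)$ anticommutes with $P$ and is orthogonal to $G$. As before,
\[
g\|G\|^2\le\langle HT+TH,G\rangle=\langle V(H)-V(\widetilde H),G\rangle\le L\|G\|^2 .
\]
So $G=0$ and $iP\in\mathcal E(H)$, again a contradiction. Therefore $\|T\|_2\le nL$.

We have shown that $\|E-s_0I\|_2\le(3n-1)L/2$. This bounds every $|b_k-s_0|$. For $|\lambda_j|\le1$, equation \eqref{cj} gives
\[
|c_j-s_0|\le\frac{(3n-1)L}2+\frac1{2n}+(2m+1)\le\frac{3nL}2=C .
\]
The other $c_j$ are conjugates of these. Subtracting $s_0$ from all coefficients does not change $\xi$, so the lemma follows.
\end{proof}

Let $\mu(D)$ be the infimum of $\Psi$ over the solutions of $D$, with $\mu(D)=\infty$ if there are none. Thus $e^{\mu(D)}$ is the least norm of a system with datum $D$ and $|\det A_m|=1$.

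\begin{Lemma}\label{lift}
Let $D_s$, $0\le s\le1$, be a segment of length $\ell$ in a nonexceptional cell, and suppose that $D_s$ lies on no wall for $s<1$. Then $\mu(D_1)\le\mu(D_0)+C\ell$.
\end{Lemma}

\begin{proof}
The systems with $\|H\|=1$ and $\Psi\le c$ form a compact set. If their data converge to $D$, then every limit point lies in $\mathscr S_n$ and has datum $D$. So $\mu$ is lower semicontinuous, and it is attained when finite.

Assume $\mu(D_0)<\infty$ and fix $\delta>0$. Let $s_1$ be the largest $s$ with $\mu(D_s)\le\mu(D_0)+(C\ell+\delta)s$, and suppose that $s_1<1$. A minimizer for $D_{s_1}$ is irreducible by Lemma~\ref{jbd}. By \eqref{corank}, it lies on a smooth curve of solutions of $D_s$. By Lemma~\ref{gap}, the derivative of $\Psi$ along this curve at $s_1$ is at most $C\ell$. This contradicts the choice of $s_1$. So $s_1=1$, and we let $\delta\to0$.
\end{proof}

We can now prove the main result. The analysis of boundary points through direct sums goes back to Horn \cite{Horn}.

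\begin{Theorem}\label{main}
Let $m,n\ge1$, and consider all data in $\mathscr D_n$. Thus the eigenvalues and the cosquare eigenvalues are simple, and $h$ and $[A]$ are otherwise arbitrary.
\begin{enumerate}
\item[(a)] In each chamber, either all data are solvable or none is. The set of solvable data is the union of the closures of the solvable chambers.
\item[(b)] Suppose that near $D$ the walls consist of a single hyperplane, with solvable data on one side and unsolvable data on the other. Then there is a splitting $D=D'\oplus D''$, of orders $r$ and $n-r$, in which $D'$ and $D''$ are solvable and
\begin{equation}\label{index}
\sigma(D',D'')=-(2m-1)\,r(n-r).
\end{equation}
With $\psi$ as in \eqref{psi}, a datum near $D$ is solvable if and only if it satisfies $\psi\le\psi(D)$.
\item[(c)] On every solvable chamber in a nonexceptional cell, $\mu$ is locally Lipschitz with constant $9n(2m+1)$.
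\end{enumerate}
\end{Theorem}

\begin{proof}
First let $D$ be exceptional. The numerical range of a $2\times2$ block in \eqref{can} is a nondegenerate elliptical disc centered at $0$. So Theorem~\ref{free} applies with $h_0=n/2$, and the sign of $f$ forces the resulting inertia function to be $n/2$. Thus exceptional cells are entirely solvable, and we may restrict attention to the other cells.

Any two points of a chamber are joined by a polygonal path in it. Since the walls are locally finitely many hyperplanes, each point of the closure of a chamber is the endpoint of a segment that otherwise lies in the chamber. By Lemma~\ref{lift}, a chamber with one solvable point has a solvable closure, and (c) holds.

Conversely, by Lemma~\ref{jbd}(i) every system in $\mathscr S_n$ is a limit of irreducible systems, at which $p$ is open. So every solvable datum is a limit of solvable data off the walls. Only finitely many chambers meet a small neighborhood of it. This proves (a).

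In (b), $D$ has a solution $H$ by (a). The map $p$ is not open at $H$, so $H$ is reducible. By Lemma~\ref{jbd} we may assume $H=H'\oplus H''$. The hyperplane of this splitting must be the given one. Order the blocks so that the unsolvable side is $\psi>\psi(D)$. Then Lemma~\ref{hess} gives $\mathcal B(X,X)\le0$ for all inner $X$. As $\mathcal B$ is nondegenerate, it is negative definite, which is \eqref{index}.
\end{proof}

\begin{Remark}{\rm
The equations of the walls involve only arguments. So by (a), solvability does not change when nonunimodular eigenvalues of the system or of the cosquare are moved radially within $\mathscr D_n$.
}\end{Remark}

For $m\ge2$, condition \eqref{index} forces $h$ to oscillate strongly. This settles the SIEP-LC for a large class of data that Theorem~\ref{free} does not reach.

\begin{Corollary}\label{osc}
Let $m\ge2$. A datum is solvable if it has at most $2(m-1)n$ unimodular eigenvalues and
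\[
\omega:=\max h-\min h<1+\frac{(m-1)n}{2m}.
\]
\end{Corollary}

\begin{proof}
If $\omega\le1$, use Theorem~\ref{free} and the sign of $f$. So let $\omega\ge2$.

Suppose that a splitting in the cell of the datum has $|\sigma|=(2m-1)r(n-r)$. By antisymmetry we may take $r\le n/2$. The second term of \eqref{sigma} has modulus at most $r(n-r)$. Hence
\[
\Bigl|\sum\epsilon_jh''(t_j)\Bigr|\ge(m-1)r(n-r),
\]
where the sum is over the unimodular points of $\Lambda'$. At a jump, give $h$ and $h'$ the mean of their one-sided values. Then $\sum\epsilon_j=0$ and $\sum\epsilon_jh'(t_j)=0$. So the sum above equals $\sum\epsilon_j(h(t_j)-c)$, where $c=(\max h+\min h)/2$. It has at most $2mr$ terms, each of modulus at most $(\omega-1)/2$. Thus $m(\omega-1)\ge(m-1)n/2$, contrary to the hypothesis. By Theorem~\ref{main}, it now suffices to find one solvable datum in the cell.

On an arc where $0<h<n$, insert pairs of steps (up, down) into $h$ until there are $(m-1)n$ upward steps. Write $h=u-v$, where $u$ increases by one at each upward step and $v$ increases by one at each downward step. Declare the index $k\in\mathbb Z/n\mathbb Z$ positive when it is congruent to one of $v+1,\dots,u$. Each index then has a periodic sign pattern with $2(m-1)$ changes.

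Place the two steps of each inserted pair at the same point. They belong to different indices, because $0<h<n$. Realize the $n$ sign patterns by real trigonometric polynomials of degree $m-1$. Use these as the diagonal entries of $H_1$, and set all other entries equal to a small $\delta>0$. At distance $\tau$ from an inserted pair, the Schur complement on its two indices is
\[
\begin{bmatrix}a\tau&\delta\\ \delta&-b\tau\end{bmatrix}+O(\tau^2+\delta^2),\qquad a,b>0 .
\]
Its determinant is negative. So the inserted eigenvalues leave the circle, and $H_1$ has the same cyclic sequence of inertia values as $h$.

Now put $H=(I+\lambda Y^*)H_1(I+\lambda^{-1}Y)$, where $Y$ is small and is chosen to make the coefficient of $\lambda^{-m}$ a positive multiple of $A$. Then $H$ has the inertia function of $H_1$, and a small perturbation puts it in $\mathscr S_n$.

Its datum can be joined to the given one as follows. Move its outermost nonunimodular pair radially close to $0$ and $\infty$. Move all other eigenvalues and the class of $A$ to their prescribed places, turning this pair so as to keep \eqref{det}. Finally move the pair back radially. It arrives with the correct argument, because that argument is determined by \eqref{det} and the sign of $f$. So the cell contains a solvable datum.
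\end{proof}

\section{Examples}\label{ex}

In both examples $m=1$ and $0<\phi<\pi/2$. We fix numbers $t_1>t_2>t_3>t_4$ in $(-\pi/2,\pi/2)$ with sum zero.

\medskip
\textbf{Example 1.}\quad Let $A=\diag(e^{i\phi},e^{-i\phi})$ and $\Lambda=\{e^{it_j}\}$. Then $f(-1)>0$, so $h(\pi)$ is $0$ or $2$. A scalar system that is positive exactly on the arc $(a,b)$ has phase $(a+b)/2$. If $h(\pi)=2$, no $D(s)$ splits, and $\nu=0$. Two inertia functions remain. We list their values as $t$ runs from $-\pi$ to $\pi$.

For the values $0,1,2,1,0$, the path $D(s)$ meets walls at $2s\phi=|t_1+t_4|$ and $2s\phi=t_1+t_3$. They contribute $+1$ and $-1$ to \eqref{rec}. For the values $0,1,0,1,0$, the only wall is $2s\phi=t_1+t_2$, and it contributes $+1$. Hence the IEP-LC is solvable if and only if
\[
|t_1+t_4|\le2\phi\le t_1+t_3\qquad\text{or}\qquad2\phi\ge t_1+t_2 .
\]
The first alternative is Horn's condition for two $2\times2$ Hermitian matrices with spectra $(t_1,t_2)$ and $(t_3,t_4)$ whose sum has spectrum $\pm2\phi$.

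\medskip
\textbf{Example 2.}\quad Let $A=\diag(e^{i\phi},e^{-i\phi},-1)$ and $\Lambda=\{e^{it_j}\}\cup\{-2,-\frac12\}$. Now $0\in\operatorname{int}W(A)$, so the IEP-LC is solvable for every $\phi$.

Prescribe in addition the inertia values $0,1,2,1,0$. For $|t_1+t_4|\le2\phi\le t_1+t_3$, a solution is the direct sum of a system from Example~1 and the scalar system $-\frac52-2\cos t$. For $2\phi>t_1+t_3$ there is no solution. To see this, take $s$ and $t$ just below $t_2$ and $t_4$. Then $h(s)-h(t)=2$ and $\theta=(s+t)/2\in(-\phi,0)$. But
\[
H(e^{is})-H(e^{it})=4\sin\tfrac{s-t}2\,\diag\bigl(\sin(\phi-\theta),-\sin(\phi+\theta),\sin\theta\bigr)
\]
has only one positive eigenvalue. So the inequalities of Theorem~\ref{main} do occur in cases where the eigenvalues alone are unrestricted.

\section{Conclusion}\label{con}

We have characterized the spectra of $*$-(anti)-palindromic systems of even degree with a prescribed nonsingular leading coefficient, except for quadratic systems with $0\in\partial W(A)$. When the inertia function is also prescribed, and the eigenvalues of the system and of the cosquare are simple, the solvable region is piecewise linear in the arguments. Its facets come from jointly block diagonalizable systems satisfying \eqref{index}.

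The solvable chambers are identified for sectorial quadratic data (Theorem~\ref{count}) and under the hypotheses of Corollary~\ref{osc}. An explicit list of them for all data remains open. Odd degrees and $\top$-(anti)-palindromic systems are not treated here.

\begin{thebibliography}{99}

\bibitem{AA} M. Al-Ammari. {\em Analysis of Structured Polynomial Eigenvalue Problems}. PhD thesis, University of Manchester, 2011.

\bibitem{At} M. F. Atiyah. Convexity and commuting Hamiltonians. {\em Bull. London Math. Soc.}, 14:1--15, 1982.

\bibitem{BJ} C. S. Ballantine and C. R. Johnson. Accretive matrix products. {\em Linear Multilinear Algebra}, 3:169--185, 1975.

\bibitem{CQ} Y. Cai and J. Qian. On some inverse eigenvalue problems of quadratic palindromic systems. arXiv:1606.03840, 2016.

\bibitem{CX} Y. Cai and S. Xu. On a quadratic inverse eigenvalue problem. {\em Inverse Problems}, 25:085004, 2009.

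\bibitem{DDMP} F. De Ter\'an, F. M. Dopico, D. S. Mackey, and V. Perovi\'c. Quadratic realizability of palindromic matrix polynomials. {\em Linear Algebra Appl.}, 567, 2019.

\bibitem{Foth} P. Foth. Eigenvalues of sums of pseudo-Hermitian matrices. {\em Electron. J. Linear Algebra}, 20, 2010.

\bibitem{Fr} S. Friedland. Inverse eigenvalue problems. {\em Linear Algebra Appl.}, 17:15--51, 1977.

\bibitem{FJ} S. Furtado and C. R. Johnson. Spectral variation under congruence. {\em Linear Multilinear Algebra}, 49, 2001.

\bibitem{GR} L. Gurvits and L. Rodman. On matrix polynomials with real roots. arXiv:math/0406419, 2004.

\bibitem{Horn} A. Horn. Eigenvalues of sums of Hermitian matrices. {\em Pacific J. Math.}, 12:225--241, 1962.

\bibitem{HSt} A. Horn and R. Steinberg. Eigenvalues of the unitary part of a matrix. {\em Pacific J. Math.}, 9:541--550, 1959.

\bibitem{HS} R. A. Horn and V. V. Sergeichuk. Canonical forms for complex matrix congruence and $*$congruence. {\em Linear Algebra Appl.}, 416:1010--1032, 2006.

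\bibitem{KN} G. Kempf and L. Ness. The length of vectors in representation spaces. In {\em Algebraic Geometry}, Lecture Notes in Math. 732, pages 233--243. Springer, 1979.

\bibitem{Kl} A. A. Klyachko. Stable bundles, representation theory and Hermitian operators. {\em Selecta Math.}, 4:419--445, 1998.

\bibitem{KT} A. Knutson and T. Tao. The honeycomb model of $GL_n(\mathbb C)$ tensor products I. {\em J. Amer. Math. Soc.}, 12:1055--1090, 1999.

\bibitem{MMMM} D. S. Mackey, N. Mackey, C. Mehl, and V. Mehrmann. Structured polynomial eigenvalue problems: good vibrations from good linearizations. {\em SIAM J. Matrix Anal. Appl.}, 28:1029--1051, 2006.

\bibitem{MPW} A. Moitra, A. Postnikov, and D. Woodruff. Honeycombs and sums of Hermitian matrices, revisited. arXiv:2607.06710, 2026.

\bibitem{Par} P.-E. Paradan. Horn problem for quasi-Hermitian Lie groups. {\em J. Inst. Math. Jussieu}, 2023.

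\bibitem{Rab} P. J. Rabier. Ehresmann fibrations and Palais--Smale conditions for morphisms of Finsler manifolds. {\em Ann. of Math.}, 146:647--691, 1997.

\bibitem{Wang} X. Wang. Pole placement by static output feedback. {\em J. Math. Systems Estim. Control}, 2:205--218, 1992.

\bibitem{ZWM} K. Zhao, X. Wang, and X. Ma. A new approach for the model updating of $(\star,\epsilon)$-palindromic systems with no spill-over. arXiv:2605.00328, 2026.

\bibitem{ZY} K. Zhao and S. Yuan. Spectral decomposition of $(\star,\epsilon_1,\epsilon_2)$-structured matrix polynomials. arXiv:2606.07176, 2026.

\end{thebibliography}

\end{document}
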